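\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\Prob}{\mathbb{P}}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{The minimal scale of graph surgery for cooperation under weak selection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Whether cooperation can evolve depends on who interacts with whom. Dense networks usually
oppose it \cite{Ohtsuki,Allen}, although examples show that altering a network, known as
graph surgery, can reverse the outcome \cite{Allen,Fotouhi}. How small can a successful
surgery be? Here we study this question for the donation game on unweighted graphs, with
Death-Birth updating, averaged payoffs and weak selection. We construct a graft of
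$O(N^{1/2})$ newcomers which, attached by one edge to any connected network of $N$
individuals, makes the critical benefit-to-cost ratio positive and finite. On any connected
$d$-regular network, $O(N^{1/2}d^{1/4})$ newcomers bring this ratio below $3/2+\epsilon$,
for each fixed $\epsilon>0$. Both orders are optimal for a well-mixed population. We also
find the least number of edges that must be removed from the complete graph, keeping it
connected: it is of order $N^{3/2}$ for cooperation to be possible, and of order $N^{7/4}$
for a critical ratio below $3/2+\epsilon$. Thus a society in which almost everyone is linked
to almost everyone else can favor cooperation when the benefit is less than twice the cost.
\end{abstract}

In evolutionary graph theory \cite{Lieberman}, individuals occupy the vertices of a graph
and compete with their neighbors. One of its best-known lessons is that cooperation needs
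sparse networks. On a regular graph of size $N$ and degree $d$, the benefit-to-cost ratio
must exceed $(N-2)/(N/d-2)$, and no ratio suffices once $d\ge N/2$
\cite{Ohtsuki,Taylor,Chen}. To turn a well-mixed population into a regular graph that
supports cooperation, one must therefore cut about half of all ties.

Allen et al.\ \cite{Allen} expressed the critical ratio of an arbitrary graph in terms of
coalescence times. In their numerical surveys, high average degree again works against
cooperation. They also introduced graph surgery, showing for example that stars, which do
not support cooperation, can be joined into graphs whose critical ratio approaches $3/2$.
Fotouhi et al.\ \cite{Fotouhi} applied this idea to cliques. For two cliques of size $N$
joined through a chain of $L$ brokers, $2\le L\ll N$, they report a critical ratio of about
$4N/(L-1)$, and they ask for ways of joining cliques that keep the ratio bounded. Meng and
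Masuda \cite{Meng} developed a perturbation theory for changing a single edge. Other work
designs the entire network, for strong selection \cite{Svoboda} or for Birth-Death updating
on small weighted graphs \cite{Chowdhury}. To our knowledge, none of these studies gives a
small surgery that succeeds on every network, or determines how the smallest successful
surgery scales with population size.

Here we address both questions, in the model of Ref.~\cite{Allen}. Graphs are connected and
unweighted. A cooperator pays a cost $c>0$ to provide a benefit $b>0$, and payoffs are
averaged over neighbors. An individual with payoff $f$ has reproductive rate $1+\delta f$.
At each step, a uniformly chosen individual is replaced by the offspring of a neighbor,
picked in proportion to reproductive rate. Cooperation is favored if, to first order in
$\delta$, selection raises the fixation probability of one randomly placed cooperator. When
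the critical ratio $(b/c)^*$ is positive and finite, this happens exactly for
$b/c>(b/c)^*$. Otherwise it never happens.

Our surgery leaves the existing network, the \emph{host}, intact. We add a \emph{graft} of
at most $k$ newcomers and join it to any one host vertex by a single edge. The graft is
explicit and does not depend on the host. Fix $\epsilon>0$, and suppose the host has $m$
edges and minimum degree $d$. We prove (Theorem~\ref{thm:graft}) that
\begin{equation}
\label{eq:main}
0<\left(\frac bc\right)^*\le \frac32+\epsilon+C\,\frac{m^2}{d\,k^4}
\qquad\text{whenever } k\ge Cm^{1/4},
\end{equation}
where $C$ depends only on $\epsilon$. Since $m<N^2$, a graft of size $C\sqrt N$ makes
cooperation possible on every host of size $N$. For a clique, or for two cliques of size $N$
joined by an edge, $O(N^{3/4})$ newcomers make the critical ratio bounded. This answers the
question of Fotouhi et al.\ using a vanishing fraction of the population. A variant of the
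graft has the opposite effect: for any fixed $B$, it prevents cooperation at all ratios
$b/c\le B$, once $k^4$ exceeds a constant multiple of $m^2/d$.

The fourth power in \eqref{eq:main} cannot be improved. Consider a $d$-regular host on which
mean hitting times of the random walk are $O(N)$, such as a complete graph, an expander or a
three-dimensional torus. No graft of size $o(\sqrt N)$, attached by one edge, allows
cooperation below $b/c=(1-o(1))d$. For $k\ge C\sqrt N$, the least positive critical ratio
attainable by such a graft is of order
\begin{equation}
\label{eq:law}
1+\frac{dN^2}{k^4}
\end{equation}
(Theorem~\ref{thm:regular}).

For a well-mixed population we can optimize over all surgeries, not only grafts. Let
$M(N,B)$ be the least number of edges whose removal from the complete graph of size $N$
leaves a connected graph with a finite, positive critical ratio of at most $B$. We find
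(Theorem~\ref{thm:dense}) that for large $N$, uniformly in $3/2+\epsilon\le B\le\infty$,
\begin{equation}
\label{eq:dense}
M(N,B)=\Theta\!\left(N^{3/2}+N^{7/4}B^{-1/4}\right),
\end{equation}
with constants depending only on $\epsilon$. In particular, graphs with edge density
tending to one can match the critical ratio $3/2$ of the star-like ``super-promoters'' of
Refs.~\cite{Allen,Fotouhi}.

Why can so few individuals matter so much? The critical ratio is governed by a sum in which
vertex $i$ has weight $w_i\tau_i$. Here $w_i$ is its degree, and $\tau_i$ is the mean time
for two ancestral lineages leaving $i$ to meet again. In a well-mixed population, the
resulting coefficient of $-c$ is of order $N^3$, while that of $b$ is negative and of order
$N^2$. A random walk needs at most order $k^3$ steps to leave a graft of size $k$. If a
fixed fraction of the graft had bounded degree and remeeting times this long, it would add
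order $k^4$ to both coefficients. Comparing $k^4$ with $N^2$ and with $N^3$ suggests the
exponents $1/2$ and $3/4$.

The difficulty is to keep two lineages apart for that long when they start side by side. Our
graft has a sparse core, from which cliques hang on long paths. One such ``lollipop'' is the
classical way to delay a random walk \cite{Brightwell}, and two of them delay consensus in
the voter model \cite{Iwamasa}. But lineages in the core would usually meet before either
found a large lollipop. We therefore use lollipops of many sizes. Numerous small ones keep
the lineages apart until they find larger ones, which keep them apart until they find still
larger ones. Related effects are known for walks on the comb, whose teeth suppress
collisions \cite{Krishnapur}, and for trap models of glasses \cite{Bouchaud}. The value
$3/2$ comes from turning the sparse vertices into hubs of stars, as in Ref.~\cite{Allen}.

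The construction also bears on constant selection. Under Death-Birth updating, the response
of fixation probability to a small fitness advantage is measured by an effective population
size $N_\mathrm{eff}$ \cite{Transient}. The strongest weighted amplifiers in
Ref.~\cite{Transient} have $N_\mathrm{eff}/N\to3/2$. We show that the maximum of
$N_\mathrm{eff}$ over unweighted graphs of size $N$ is of order $N^2$
(Corollary~\ref{cor:neff}).

These results concern the limit $\delta\to0$ on each fixed graph. We make no claim about
selection of fixed strength in growing populations. Our constants are large, and we have not
tried to optimize them. The graft also has order $k^2$ edges, so on hosts of bounded degree
it is small in vertices but not in edges.

In summary, under weak selection, high density alone does not prevent cooperation. A small
group with a single link to a large society can determine which behavior is favored in the
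whole population.

\appendix

\section{Model and notation}

\subsection{Graphs}

All graphs are finite, connected, undirected and unweighted, without loops. For a graph
$\Gamma$, we write $i\sim j$ for adjacency, $w_i$ for the degree of $i$, $W=\sum_iw_i$ and
$\pi_i=w_i/W$. The \emph{volume} of a set of vertices is the sum of their degrees. The
two-step return probability at $i$ is
\[
p_i=\frac1{w_i}\sum_{j\sim i}\frac1{w_j}.
\]
A \emph{graft} is a graph with a distinguished root. Attaching it to a vertex $v$ of a host
$G$ means taking the disjoint union and joining the root to $v$. Hosts have at least one
edge.

\subsection{Coalescence times}

We recall what we need from Ref.~\cite{Allen}. Let $Q$ be the transition matrix on pairs of
vertices under which one of two walkers, chosen by a fair coin, moves to a uniformly chosen
neighbor. Let $\tau_{ij}$ be the mean number of steps until walkers from $i$ and $j$ meet.
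The remeeting time is $\tau_i=1+w_i^{-1}\sum_{j\sim i}\tau_{ij}$. Conditioning on the first
step gives
\begin{equation}
\label{eq:recur}
\tau_{ij}-(Q\tau)_{ij}=1-\tau_i\,\mathbf 1_{i=j},\qquad \tau_{ii}=0.
\end{equation}
Multiplying by $w_iw_j$ and summing gives
\begin{equation}
\label{eq:kac}
\sum_iw_i^2\tau_i=W^2.
\end{equation}
The number $\tau_{ij}$ is also the expected time for which $i$ and $j$ differ in type under
neutral drift \cite{Allen}. Hence $\tau_{ij}$ satisfies the triangle inequality.

For a set $S$ of vertices, put $\Sigma(S)=\sum_{i\in S}w_i\tau_i$, and let
\begin{equation}
\label{eq:sigma}
\Sigma=\Sigma(\Gamma),\qquad
\Sigma'=\sum_iw_i\tau_ip_i=\sum_j\frac1{w_j}\sum_{i\sim j}\tau_i.
\end{equation}
The main result of Ref.~\cite{Allen} is that a uniformly placed cooperator has fixation
probability
\[
\rho_\mathrm{C}=\frac1{|\Gamma|}
+\frac{\delta}{2|\Gamma|}\big(-c\,t_2+b\,(t_3-t_1)\big)+O(\delta^2),
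\]
where, for graphs without loops,
\begin{equation}
\label{eq:t}
Wt_2=\Sigma-2W,\qquad W(t_3-t_1)=\Sigma'-2W.
\end{equation}
Thus $(b/c)^*=t_2/(t_3-t_1)$. We also use its reciprocal, $\theta=(t_3-t_1)/t_2$. For
$|\Gamma|\ge3$ we have $t_2>0$, by \eqref{eq:kac} and because $\pi_i\le1/2$ with strict
inequality for some $i$. Cooperation is then favored exactly when $b\theta>c$. Since
$\Sigma'\le\Sigma$,
\begin{equation}
\label{eq:theta}
\theta\le\Sigma'/\Sigma\le1.
\end{equation}

\subsection{Random walks}

From now on, walkers move independently in continuous time, each jumping at rate one. Two
walkers from $i$ and $j$ then meet after mean time $\tau_{ij}/2$. We write $P_t(x,y)$ for
the transition probabilities, $T_x$ for the hitting time of $x$, and $R(x,y)$ for effective
resistance. We use the following standard facts
\cite[Chs.~2--3]{AldousFill}, \cite[Chs.~9--10]{LevinPeres}.

The resistance $R(x,y)$ is the least energy of a unit flow from $x$ to $y$, and energy is a
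convex function of the flow. Resistance is a metric bounded by graph distance, and
\begin{equation}
\label{eq:commute}
\E_xT_y+\E_yT_x=W\,R(x,y),\qquad \E_xT_z\le\sum_yw_yR(y,z).
\end{equation}
The inequality holds because $w_yR(y,z)$ is the mean time spent at $y$ before $T_z$,
starting from $y$. There is an absolute constant $R_0$ that bounds all effective resistances
in all three-dimensional tori $(\mathbb Z/L\mathbb Z)^3$, $L\ge3$.

Let $h_t(x,y)=P_t(x,y)/w_y-1/W$. The function $h_t(x,x)$ is nonnegative and nonincreasing in
$t$, and
\begin{gather}
\label{eq:h1}
h_t(x,y)^2\le h_t(x,x)\,h_t(y,y),\qquad \sum_yw_y\,h_t(x,y)^2=h_{2t}(x,x),\\
\label{eq:h2}
\int_0^\infty h_t(x,x)\,dt=\frac{\E_\pi T_x}{W}.
\end{gather}
By reversibility and \eqref{eq:h2},
\begin{equation}
\label{eq:together}
\int_0^s\sum_y\frac{P_t(z,y)^2}{\pi_y}\,dt=\int_0^s\frac{P_{2t}(z,z)}{\pi_z}\,dt
\le s+\frac12\E_\pi T_z.
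\end{equation}
Finally, join each vertex $y$ to an extra ``ground'' vertex by a resistor of resistance
$t/w_y$. Then
\begin{equation}
\label{eq:ground}
\int_0^\infty e^{-u/t}\,\frac{P_u(x,x)}{w_x}\,du=R(x,\text{ground}).
\end{equation}
Indeed, both sides are the $(x,x)$ entry of $(\Delta+\operatorname{diag}(w)/t)^{-1}$, where
$(\Delta f)_i=\sum_{j\sim i}(f_i-f_j)$.

\section{Meetings of stationary walkers}

We will bound remeeting times by finding where two walkers, started independently from
$\pi$, first meet. Starting at the same vertex counts as meeting there. The link between the
two questions is a form of Kac's formula \cite[Ch.~2]{AldousFill}.

\begin{lemma}
\label{lem:place}
Two stationary walkers on $\Gamma$ first meet at $i$ with probability $\pi_i^2\tau_i$.

Suppose further that $\Gamma$ is the union of two connected subgraphs sharing just one vertex
$v$. Let $H$ be one of them, let $V$ be its volume as a graph in its own right, and let
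$S\subseteq H\setminus\{v\}$. Let $\alpha$ be the probability that two stationary walkers on
$H$ have their first meeting in $S$, before either visits $v$. Then, in $\Gamma$,
\[
\sum_{i\in S}w_i^2\tau_i\ge\alpha V^2.
\]
\end{lemma}

\begin{proof}
Let $g(x,y)$ be the probability that walkers from $x$ and $y$ first meet at $i$. The function
$g-Qg$ vanishes off the diagonal, and $\tau_{xy}$ vanishes on it. The matrix $Q$ is
self-adjoint for the inner product with weights $\pi_x\pi_y$. So \eqref{eq:recur} gives
\[
0=\langle g-Qg,\tau\rangle=\langle g,\tau-Q\tau\rangle=\langle g,1\rangle-\pi_i^2\tau_i.
\]
For the second claim, walks on $H$ and on $\Gamma$ have the same law until they visit $v$.
Each starting pair in $H\setminus\{v\}$ is $V^2/W^2$ times as likely on $\Gamma$ as on $H$.
Hence $\sum_{i\in S}\pi_i^2\tau_i\ge\alpha V^2/W^2$.
\end{proof}

We also need two standard variational bounds. We include their short proofs.

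\begin{lemma}
\label{lem:hit}
Consider a finite, irreducible, reversible chain with generator $\cL$, transition
probabilities $\mathbf P_t$, stationary law $\Pi$ and Dirichlet form
$\cE(f,g)=-\Pi(f\,\cL g)$. Let $F$ be a nonempty set of states.
\begin{enumerate}
\item[(a)] For every probability distribution $\nu$ on $F$,
\[
\E_\Pi T_F\le\int_0^\infty
\Big(\sum_{x,y}\nu_x\nu_y\frac{\mathbf P_t(x,y)}{\Pi_y}-1\Big)\,dt.
\]
\item[(b)] For every $t>0$ and every function $f$ equal to $1$ on $F$,
\[
\Prob_\Pi(T_F\le t)\le e\,\big(\Pi(f^2)+t\,\cE(f,f)\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $u(x)=\E_xT_F$ vanishes on $F$ and satisfies $-\cL u=1$ elsewhere, so
$\cE(u,u)=\Pi(u)$. The function $g=\int_0^\infty\mathbf P_t(1-\nu/\Pi)\,dt$ satisfies
$-\cL g=1-\nu/\Pi$. Thus $\cE(u,g)=\Pi(u)$, and $\cE(g,g)$ is the integral in the statement.
The Cauchy--Schwarz inequality gives $\Pi(u)\le\cE(g,g)$.

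(b) The function $u(x)=\E_xe^{-T_F/t}$ equals $1$ on $F$ and satisfies $u-t\cL u=0$
elsewhere. Consider the inner product $(f,g)=\Pi(fg)+t\,\cE(f,g)$. The value of $(f,u)$
depends only on the restriction of $f$ to $F$, so $(f,u)=(u,u)=(1,u)=\Pi(u)$.
Cauchy--Schwarz gives $\Pi(u)\le(f,f)$, and Markov's inequality gives
$\Prob_\Pi(T_F\le t)\le e\,\Pi(u)$.
\end{proof}

\section{The graft}
\label{sec:graft}

\subsection{Construction}

The graft has three integer parameters, $n\ge16$, $J\ge1$ and $q$, chosen in that order.
Throughout this appendix, \emph{$C$ denotes constants that depend only on $n$, and $q$ is
sufficiently large in terms of $n$ and $J$}. Put
\[
K=8^q,\qquad r^*=\lceil2q/3\rceil,\qquad s_r=8^{-r}K.
\]
\begin{enumerate}
\item The \emph{core} $\T$ is the torus $(\mathbb Z/2^q\mathbb Z)^3$. It has $K$ vertices.
\item For each \emph{level} $r=J,\dots,r^*$ there are $4^r$ cliques of size $s_r$, called
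\emph{islands}. Each island is joined to the core by its own path of $ns_r$ edges, called an
\emph{arm}. The arm runs from a core vertex, its \emph{foot}, to an island vertex, its
\emph{gate}.
\item One more arm, the \emph{stalk}, has $ns_J$ edges and runs from the core to the host
vertex $v$. We assign it level $J$. All arms have distinct feet, which is possible because
their number is at most $4^{r^*+1}\le K$.
\item Core vertices and interior vertices of arms are called \emph{hubs}. Each hub receives
$n$ new neighbors, its \emph{followers}. In the \emph{open} graft, followers are leaves. In
the \emph{closed} graft, the followers of each hub are also joined to one another.
\end{enumerate}
The root is the hub adjacent to $v$. Since $\sum_r4^rs_r\le K$, the graft has at most $CK$
vertices. Hubs and followers have degree at most $n+7$.

Let $H$ consist of the graft together with $v$, which has degree one in $H$. Let $V$ be the
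volume of $H$. The rest of this appendix concerns walks on $H$, and applies to both open and
closed grafts.

The \emph{branch} of an arm consists of its interior vertices, their followers, and its
island (or $v$, for the stalk). A branch of level $r$ has volume at most
$s_r^2+Cs_r\le2s_r^2$, because $s_r\ge8^{\lfloor q/3\rfloor}$ is large. Writing
$V_r=4^rs_r^2=16^{-r}K^2$, we have
\begin{equation}
\label{eq:scales}
\tfrac12V_J\le V\le3V_J,\qquad s_r^3=\frac{2^{-r}V_r^2}{K},\qquad
s_{r^*}^3\le K\le V_{r^*}.
\end{equation}

Each branch has a \emph{ramp} $\psi$. This function equals $1$ on the island (or at $v$), and
decreases linearly along the arm to $0$ at the foot. It has the same value at a follower as
at its hub, and it vanishes outside the branch. At level $r$,
\begin{equation}
\label{eq:ramp}
\sum_iw_i\psi_i^2\le\sum_iw_i\psi_i\le2s_r^2,\qquad
\sum_{\text{edges }\{i,j\}}(\psi_i-\psi_j)^2=\frac1{ns_r}.
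\end{equation}

\subsection{Return probabilities}

The first step is to show that the islands keep a walker away from the core on every time
scale.

\begin{lemma}
\label{lem:return}
For every $x\in\T$,
\[
\int_0^Kh_t(x,x)\,dt\le C,\qquad
\int_0^\infty h_t(x,x)\,dt\le\frac{CV}K,\qquad
\int_K^\infty h_t(x,x)^2\,dt\le\frac CK.
\]
\end{lemma}

\begin{proof}
Fix a level $r$ and a time $t\ge s_r^3$. We bound \eqref{eq:ground} by sending a unit flow
from $x$ to the ground, divided equally among the $4^r$ islands of level $r$. In the core,
take the average of the optimal unit flows from $x$ to their feet. Its energy is at most
$R_0$. The arms contribute $ns_r4^{-r}$. Spreading the flow from each gate evenly over its
island contributes at most $4^{-r}$. The resistors to the ground contribute at most
$4^{-r}t/(s_r(s_r-1))\le2t/V_r$. Since $s_r4^{-r}=s_r^3/V_r\le t/V_r$, we obtain
\begin{equation}
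\label{eq:level}
t\,h_t(x,x)\le\int_0^th_u(x,x)\,du\le C\left(1+\frac t{V_r}\right)
\qquad(t\ge s_r^3).
\end{equation}
Taking $r=r^*$ and $t=K$ gives the first claim, by \eqref{eq:scales}.

For the second claim, apply the identity in \eqref{eq:commute} to a branch together with its
foot. It shows that a walker in the branch reaches the core in mean time at most $Cs_J^3$. A
walker at a follower of a core vertex reaches the core in mean time at most $n$. From the
core, the mean time to hit $x$ is at most $R_0V\le s_J^3$. So \eqref{eq:h2} and
\eqref{eq:scales} give
\[
\int_0^\infty h_t(x,x)\,dt\le\frac{Cs_J^3}V\le\frac{CV}K.
\]

For the third claim, the intervals $[s_r^3,s_{r-1}^3]$ with $J<r\le r^*$ cover $[K,s_J^3]$.
Using \eqref{eq:level} on each of them, and $s_{r-1}^3=512s_r^3$,
\[
\int_K^{s_J^3}h_t(x,x)^2\,dt\le C\int_K^\infty\frac{dt}{t^2}+C\sum_r\frac{s_r^3}{V_r^2}
\le\frac CK\Big(1+\sum_r2^{-r}\Big).
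\]
For $t\ge s_J^3$, we have $t\ge V_J$, so \eqref{eq:level} gives $h_t(x,x)\le C/V$. By the
second claim, the remaining part of the integral is at most $(C/V)(CV/K)$.
\end{proof}

\subsection{Location of coalescence}

Almost all of the volume of $H$ lies in the islands. Nevertheless, two walkers rarely have
their first meeting there.

\begin{lemma}
\label{lem:core}
With probability at least $1-C\,2^{-J/2}$, two stationary walkers on $H$ have their first
meeting at a hub or a follower, before either visits $v$.
\end{lemma}

\begin{proof}
Let $F=\{(x,x):x\in\T\}$. Apply Lemma~\ref{lem:hit}(a) to the pair of walkers, with $\nu$
uniform on $F$. Since $P_t(x,y)/\pi_y=1+Vh_t(x,y)$,
\[
\E T_F\le\frac1{K^2}\sum_{x,y\in\T}\int_0^\infty
\big(2Vh_t(x,y)+V^2h_t(x,y)^2\big)\,dt.
\]
For $x,y\in\T$, Lemma~\ref{lem:return} and \eqref{eq:h1} give
\begin{gather*}
\int_0^\infty|h_t(x,y)|\,dt\le\frac{CV}K,\qquad
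\int_K^\infty h_t(x,y)^2\,dt\le\frac CK,\\
\sum_{z\in\T}\int_0^Kh_t(x,z)^2\,dt\le\int_0^Kh_{2t}(x,x)\,dt\le C.
\end{gather*}
Therefore $\E T_F\le CV^2/K$. Put $t=2^{J/2}V^2/K$. By Markov's inequality, the walkers fail
to meet by time $t$ with probability at most $C\,2^{-J/2}$.

Next, consider an island of level $r$ with ramp $\psi$, and let $f(x,y)=\psi_x\psi_y$. By
\eqref{eq:ramp},
\[
\Pi(f^2)\le\frac{4s_r^4}{V^2},\qquad
\cE(f,f)\le2\cdot\frac{2s_r^2}V\cdot\frac1{Vns_r}\le\frac{4s_r}{V^2}.
\]
By Lemma~\ref{lem:hit}(b), the probability that both walkers are in the same island at some
time up to $t$ is at most
\[
\frac{4e}{V^2}\sum_{r=J}^{r^*}4^r\big(s_r^4+ts_r\big)
=\frac{4e}{V^2}\sum_{r=J}^{r^*}\big(4^{-r}V_r^2+2^{-r}tK\big)
\le C\big(4^{-J}+2^{-J/2}\big).
\]

Finally, apply Lemma~\ref{lem:hit}(b) to a single walker and the ramp of the stalk. Since
$V/(Ks_J)\le3\cdot2^{-J}$,
\[
\Prob_\pi(T_v\le t)\le e\left(\frac{2s_J^2}V+\frac t{Vs_J}\right)
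\le C\big(4^{-J}+2^{-J/2}\big).
\]
Outside these exceptional events, the first meeting occurs by time $t$, outside the islands,
and before either walker visits $v$.
\end{proof}

\section{Conditions for success after surgery}

We now attach the graft to a host $G$ with $m$ edges and minimum degree $d$. Degrees and
coalescence times refer to the resulting graph $\Gamma$, whose volume is $W=V+2m$. Let
$Y=\Sigma(\text{hubs})$. We first compare the other parts of the graft with the hubs.

\begin{lemma}
\label{lem:parts}
For the open graft and every host,
\[
\Sigma(\mathrm{followers})\le\frac Y2+2V,\qquad
\Sigma(\mathrm{islands})\le\frac{4Y}n+K^3.
\]
\end{lemma}

\begin{proof}
Let $i$ be a hub of degree $w$. Let $x$ be the coalescence time of $i$ with one of its
followers. Let $y$ be the sum of $\tau_{ij}$ over the $w-n$ other neighbors $j$ of $i$. Two
distinct followers of $i$ have coalescence time $1+x$. A follower of $i$ and the vertex $j$
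have coalescence time at most $x+\tau_{ij}$. So \eqref{eq:recur} gives
\[
x\le1+\frac{(n-1)(1+x)+(w-n)x+y}{2w}.
\]
This implies $(w+1)x\le3w+y$, and hence $y\ge nx-3w$. Therefore
$w\tau_i=w+nx+y\ge2nx-2w$. The followers of $i$ contribute
$n(1+x)\le\frac12w\tau_i+2w$ to $\Sigma$. Summing over hubs proves the first bound.

Now take an island of size $s$, with gate $g$, foot $a$ and ramp $\psi$. Extend $\psi$ by
zero to the host. Multiplying \eqref{eq:recur} by $w_i\psi_iw_j\psi_j$ and summing gives
\[
\sum_iw_i^2\psi_i^2\tau_i
=\Big(\sum_iw_i\psi_i\Big)^2-\sum_{i,j}(\Delta\psi)_i\,\tau_{ij}\,w_j\psi_j.
\]
The function $\Delta\psi$ equals $1/(ns)$ at $g$, equals $-1/(ns)$ at $a$, and vanishes
elsewhere. Since $\tau_{aj}-\tau_{gj}\le\tau_{ag}$, the right-hand side is at most
$4s^4+2s\tau_{ag}/n$, by \eqref{eq:ramp}. Island vertices have degree at least $s/2$, so this
island contributes at most $8s^3+4\tau_{ag}/n$ to $\Sigma$.

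By the triangle inequality, $\tau_{ag}$ is at most the sum of $\tau_{ij}$ over the edges of
the arm. Every such edge has an endpoint interior to the arm. So $\tau_{ag}$ is at most the
sum of $w_i\tau_i$ over these interior vertices, which are hubs. The second bound follows,
since $8\sum_r4^rs_r^3\le K^3$.
\end{proof}

We can now prove Eq.~\eqref{eq:main} and its counterpart for the closed graft.

\begin{theorem}
\label{thm:graft}
For every $\epsilon>0$ there is a constant $C$ with the following property. For each integer
$k\ge C$ there are grafts $H_k^+$ and $H_k^-$, each with at most $k$ vertices, such that for
every connected host with $m\ge1$ edges and minimum degree $d$, and every host vertex $v$:
\begin{enumerate}
\item[(a)] if $k\ge Cm^{1/4}$, then attaching $H_k^+$ to $v$ gives
\[
0<\left(\frac bc\right)^*\le\frac32+\epsilon+C\,\frac{m^2}{d\,k^4};
\]
\item[(b)] attaching $H_k^-$ to $v$ gives $\theta\le\epsilon+Cm^2/(dk^4)$.
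\end{enumerate}
\end{theorem}

\begin{proof}
Choose $n\ge16$ so that
\[
\frac{3/2+13/n}{1-8/n}\le\frac32+\epsilon\qquad\text{and}\qquad\frac{10}n\le\epsilon.
\]
The constant in Lemma~\ref{lem:core} does not depend on $J$, so we can choose $J$ to make the
probability there at least $1-n^{-2}$. Let $C_n8^q$ be the bound on the size of the graft
from Appendix~\ref{sec:graft}, and take the largest $q$ with $C_n8^q\le k$. Let $H_k^+$ be
the open graft and $H_k^-$ the closed graft. By \eqref{eq:scales}, $V$ is of order $k^2$,
with constants depending only on $\epsilon$. Taking $C$ large makes $q$ as large as we need.

For either graft, Lemmas~\ref{lem:place} and~\ref{lem:core} give
\begin{equation}
\label{eq:sparse}
\sum_{\text{hubs and followers}}w_i^2\tau_i\ge(1-n^{-2})V^2.
\end{equation}
Subtracting this from \eqref{eq:kac} bounds the contribution of the host. Using
$4mV\le V^2/n^2+4n^2m^2$, we find
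\begin{equation}
\label{eq:host}
\Sigma(G)\le\frac{(V+2m)^2-(1-n^{-2})V^2}{d}\le\frac{2V^2}{n^2}+\frac{8n^2m^2}d.
\end{equation}

(a) By Lemma~\ref{lem:parts}, the left-hand side of \eqref{eq:sparse} is at most
$(n+8)Y+2V$. Hence $Y\ge V^2/(4n)$ for large $q$. As $V^2$ is of order $k^4$, we can choose
$C$ so that $k\ge Cm^{1/4}$ implies both
\[
K^3+2V\le Y/n\qquad\text{and}\qquad2W=2V+4m\le Y/n.
\]
Adding the contributions of hubs, followers, islands and host then gives
\[
\Sigma\le\left(\frac32+\frac{13}n\right)Y+\frac{8n^2m^2}d.
\]
Each hub has $n$ leaves among at most $n+7$ neighbors, so it has $p_i\ge1-7/n$. Therefore
$\Sigma'-2W\ge(1-8/n)Y>0$. By \eqref{eq:t},
\[
0<\left(\frac bc\right)^*\le\frac{3/2+13/n}{1-8/n}+\frac{64n^3m^2}{dV^2}.
\]

(b) By \eqref{eq:sparse}, $\Sigma\ge(1-n^{-2})V^2/(n+7)\ge V^2/(4n)$. Every vertex of the
closed graft has degree at least $n$, and at most one neighbor outside the graft. So
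$p_i\le2/n$ throughout the graft, and $\Sigma'\le(2/n)\Sigma+\Sigma(G)$. Now
\eqref{eq:theta} and \eqref{eq:host} give
\[
\theta\le\frac{10}n+\frac{32n^3m^2}{dV^2}.\qedhere
\]
\end{proof}

The effective population size of Ref.~\cite{Transient} is
$N_\mathrm{eff}=\sum_i\pi_i\tau_i$. It is shown there that, on a graph of size $N$, a
uniformly placed mutant of constant fitness $1+\delta$ fixes with probability
$1/N+\delta(N_\mathrm{eff}-2)/(2N)+O(\delta^2)$.

\begin{corollary}
\label{cor:neff}
The maximum of $N_\mathrm{eff}$ over connected unweighted graphs of size $N$ is
$\Theta(N^2)$.
\end{corollary}

\begin{proof}
We have $N_\mathrm{eff}=\Sigma/W$. By \eqref{eq:kac}, this is at most $W\le N^2$.
Conversely, take $\epsilon=1$ and attach $H^-_{\lfloor N/2\rfloor}$ to any connected graph on
the remaining vertices. The proof of Theorem~\ref{thm:graft}(b) gives $\Sigma\ge V^2/(4n)$,
which is of order $N^4$, while $W\le N^2$.
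\end{proof}

\section{Bounds for smaller surgeries}

Here we prove the matching lower bounds. Both rely on the following estimate, which needs
control of hitting times only for targets in the bulk of the graph.

\begin{lemma}
\label{lem:max}
Let $U$ be a set of vertices with $\pi(U)\ge1/2$, whose degrees differ by a factor of at most
two. Suppose that $\E_xT_z\le D$ for all $x\in\Gamma$ and $z\in U$. Then $\tau_i\le1+144D$
for all $i\in\Gamma$.
\end{lemma}

\begin{proof}
Let $\pi^*=\max_{z\in U}\pi_z$. Since $P_u(z,z)\ge\pi_z$ for all $u$, we have
\[
P_t(x,z)\ge\Prob_x(T_z\le t)\,\pi_z\ge\pi_z/2\qquad(z\in U,\ t\ge2D).
\]
Start two walkers anywhere, and let $Z$ be the time in $[2D,3D]$ that they spend at a common
vertex of $U$. Then $\E Z\ge(D/4)\sum_{z\in U}\pi_z^2\ge D\pi^*/16$. On the other hand, the
strong Markov property at the first such moment, together with \eqref{eq:together}, gives
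$\E Z\le\Prob(Z>0)\cdot\frac32D\pi^*$. So, from any starting pair, the walkers meet by time
$3D$ with probability at least $1/24$. Their mean meeting time is thus at most $72D$, which
means that $\tau_{ij}\le144D$ for all $i,j$.
\end{proof}

\subsection{Regular hosts}

\begin{theorem}
\label{thm:regular}
For every $A\ge1$ there is a constant $C$ with the following property. Let $G$ be a connected
$d$-regular graph of size $N\ge2$, on which $\E_xT_y\le AN$ for all $x,y$. Attaching any
graft with at most $k$ vertices, by one edge, gives
\begin{equation}
\label{eq:regular}
\theta\le\frac1d\left(1+C\,\frac{k^4+kN}{N^2}\right).
\end{equation}
For $k\ge C\sqrt N$, the least positive $(b/c)^*$ attainable in this way is within a factor
$C$ of $1+dN^2/k^4$.
\end{theorem}

\begin{proof}
Since $\theta\le1$, inequality \eqref{eq:regular} is immediate if $2k^2>Nd$, or if $N$ is
bounded in terms of $A$. So assume that $2k^2\le Nd$ and that $N$ is large. Then $W\le2Nd$.

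By \eqref{eq:commute}, resistances in $G$ are at most $2A/d$. Mean hitting times in $\Gamma$
between host vertices are therefore at most $4AN$. From the graft, the attachment vertex $v$
is reached in mean time at most $2k^3$. Lemma~\ref{lem:max}, with $U=G$, shows that
$\tau^*=\max_i\tau_i$ is at most $C(N+k^3)$. In the last expression of \eqref{eq:sigma},
separate the terms with $j$ in the host from the rest. This gives
$\Sigma'\le\Sigma/d+k\tau^*$, and hence
\begin{equation}
\label{eq:almost}
\theta\le\frac1d+\frac{k\tau^*}{\Sigma-2W}.
\end{equation}

It remains to bound $\Sigma$ from below. Let $\alpha$ be the probability that two stationary
walkers on $G$ meet before either visits $v$. Let $Z$ be the time in $[0,N/4]$ that they
spend together before either visits $v$. For $t\le N/4$, each walker has visited $v$ by time
$t$ with probability at most $(1+t)/N\le1/2$. By Cauchy--Schwarz,
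\[
\E Z=\int_0^{N/4}\sum_z\Prob_\pi(X_t=z,\ T_v>t)^2\,dt\ge\frac N4\cdot\frac1{4N}=\frac1{16},
\]
where $X_t$ is the position of one walker. The strong Markov property and
\eqref{eq:together} give $\E Z\le\alpha(1/4+A/2)$. Thus $\alpha\ge1/(4+8A)$.

Lemma~\ref{lem:place}, applied to the subgraph $G$, now gives $\Sigma\ge\alpha N^2d$. For
large $N$ it follows that $\Sigma-2W\ge\alpha N^2d/2$. Substituting into \eqref{eq:almost}
proves \eqref{eq:regular}.

For $k\ge\sqrt N$, inequality \eqref{eq:regular} gives $\theta\le(1+2C)k^4/(dN^2)$. Together
with $\theta\le1$, this yields the lower bound in the last claim, after enlarging $C$. The
upper bound is Theorem~\ref{thm:graft}(a), with $\epsilon=1$ and $m=Nd/2\le N^2$.
\end{proof}

\subsection{Arbitrary surgery on the complete graph}

Recall the definition of $M(N,B)$ from the main text. For $B=\infty$, it requires only that
$t_3>t_1$, and we read $B^{-1/4}$ as zero.

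\begin{theorem}
\label{thm:dense}
For every $\epsilon>0$ there is a constant $C$ such that, for all $N\ge C$ and all
$3/2+\epsilon\le B\le\infty$,
\[
\frac1C\left(N^{3/2}+N^{7/4}B^{-1/4}\right)\le M(N,B)\le
C\left(N^{3/2}+N^{7/4}B^{-1/4}\right).
\]
\end{theorem}

\begin{proof}
For the upper bound, use Theorem~\ref{thm:graft}(a) with $\epsilon/2$, and call its constant
$C_0$. Let $k=\lceil C_1(N^{1/2}+N^{3/4}B^{-1/4})\rceil$, where $C_1\ge C_0$ satisfies
$C_0/C_1^4\le\epsilon/(3+2\epsilon)$. For large $N$ we have $k\le N/2$. Attach $H_k^+$ to a
clique on the remaining vertices. At most $kN$ edges are missing. The host has
$m^{1/4}\le N^{1/2}$ and $m^2/d\le N^3$. So the critical ratio is positive and finite, and
for finite $B$ it is at most
\[
\frac{3+\epsilon}2+\frac{\epsilon B}{3+2\epsilon}\le B.
\]

For the lower bound, let $\Gamma$ be a connected graph of size $N$ with $M$ missing edges,
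whose critical ratio is positive, finite and at most $B$. Let $U$ be the set of vertices of
degree at least $3N/4$. Let $S$ be its complement, and put $k=|S|$. For $N\ge20$, each vertex
of $S$ lies on at least $N/5$ missing edges, so
\begin{equation}
\label{eq:missing}
M\ge kN/10.
\end{equation}
We may assume that $k\le\beta N$ for a small absolute constant $\beta\le1/3$, since otherwise
\eqref{eq:missing} already suffices. Then $U$ has volume at least $N^2/2$. In particular,
$\pi(U)\ge1/2$ and $N^2/2\le W\le N^2$.

Fix $z\in U$. We bound $w_yR(y,z)$ in three cases.
\begin{itemize}
\item If $y\in U$, then $y$ and $z$ have at least $N/2$ common neighbors. So
$R(y,z)\le4/N$, and $w_yR(y,z)\le4$.
\item If $y\in S$ and $w_y>2k$, then at least half the neighbors of $y$ lie in $U$. Split a
unit flow equally over the edges to these neighbors, and add the average of the optimal flows
from them to $z$. The energy of the sum is at most $2(2/w_y+4/N)$. So $w_yR(y,z)\le12$.
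\item If $y\in S$ and $w_y\le2k$, we use that $y$ is within distance $k$ of $U$. So
$w_yR(y,z)\le2k(k+4/N)\le4k^2$.
\end{itemize}
By \eqref{eq:commute}, $\E_xT_z\le12N+4k^3$ for all $x$. Lemma~\ref{lem:max} then shows that
$\tau^*=\max_i\tau_i$ is at most $1+144(12N+4k^3)$.

Separating the terms with $j\in S$ in \eqref{eq:sigma} gives
$\Sigma'\le k\tau^*+4\Sigma/(3N)$. By \eqref{eq:kac}, we also have
$\Sigma\le Nk\tau^*+4W^2/(3N)$. Hence
\[
\Sigma'\le\frac73\,k\tau^*+\frac{16}9\,W.
\]
It follows from \eqref{eq:t} that, for an absolute constant $C_2$ and for
$\beta\le1/(9C_2)$,
\[
t_3-t_1\le C_2\,\frac{k^4+kN}{N^2}-\frac29\le C_2\,\frac{k^4}{N^2}-\frac19.
\]
Equation \eqref{eq:kac} also gives $\Sigma\ge W^2/N$, so $t_2\ge W/N-2\ge N/4$.

The condition $t_3>t_1$ therefore forces $k^4\ge N^2/(9C_2)$. For finite $B$, the condition
$t_2\le B(t_3-t_1)$ forces $k^4\ge N^3/(4C_2B)$. Combining these bounds with
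\eqref{eq:missing} completes the proof.
\end{proof}

\end{document}
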